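# Optimal rates of quasi-Monte Carlo transformation methods for mixture distributions and general densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a product density on $[0,1]^s$, the inversion method computes each of $N$ quasi-Monte Carlo points separately and gives an error of order almost $N^{-1}$. We determine what is possible without the product structure, in every fixed dimension $s\ge2$ and up to powers of $\log N$. We consider all rules with non-negative weights in which each node and its weight are computed from polylogarithmically many box probabilities and quantiles of the target.

For deterministic rules and the worst density, the optimal star discrepancy is of order $N^{-2/s}$, and so is the optimal error for integrands with bounded mixed derivatives. An explicit equal-weight construction attains this rate, which doubles the exponent of Hlawka and Mück. For deterministic equal-weight rules, the optimal rate is $m^{s-2}/N$ for hat function mixtures of mesh size $1/m$ with $m^s\le N$. It is $N^{-(\beta+2)/(\beta+s)}$ for densities with Hölder exponent $\beta\in(0,1]$ and a sufficiently large Hölder constant.

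For randomized rules and the worst density, stratified sampling cannot be beaten. The optimal root mean square error is of order $N^{-1/2-1/s}$, and for $s\ge3$ the optimal root mean square star discrepancy is of order $N^{-1/2-1/(2s)}$.

**Keywords:** weighted integration, quasi-Monte Carlo, inversion method, mixture distributions, lower bounds

## 1 Introduction

This paper concerns the approximation of integrals
$$\mu(f)=\int_{[0,1]^s}f(x)\pi(x)\,\mathrm dx\qquad\text{by rules}\qquad \mathcal A(f)=\sum_{k=1}^N w_kf(x_k),\quad w_k\ge0,$$
where $\mu$ is a probability measure with density $\pi$. If $\pi$ is a product, one applies the inverse marginal distribution functions to the points of a digital sequence. This preserves the quasi-Monte Carlo (QMC) rate $N^{-1}$, up to logarithms, with no smoothness assumption on $\pi$ [10].

Many transformations have been proposed for other densities. For the Rosenblatt transformation [23], Hlawka and Mück [17] obtained discrepancy of order about $N^{-1/s}$ under a Lipschitz condition; see also [3, 4, 7]. Stratified sampling along the Hilbert curve has root mean square error of order $N^{-1/2-1/s}$ [12, 16, 21]. Jittered sampling has discrepancy of order about $N^{-1/2-1/(2s)}$ [5]. Methods for mixtures are studied in [18, 20].

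Our starting point is the work of Cui, Dick and Pillichshammer [8]. They approximate $\pi$ by a positive combination of hat functions of mesh size $1/m$ and apply inversion to each component. Up to logarithms, their error bound is $m^s/N$ for the mixture itself. This leads to $N^{-\beta/(\beta+s)}$ for a density with Hölder exponent $\beta$.

Much better point sets exist. Every measure admits $N$ points with star discrepancy $O(N^{-1}(\log N)^{s-1/2})$ [1], which improves on [2]; see [26] for lower bounds. In the plane, Maga [22] obtains $O(N^{-1}\log N)$ by recursively rounding a matrix. These arguments build the whole point set at once. They leave open what can be achieved by a transformation, that is, by a recipe that produces the $k$th point from $k$ and a few values of the distribution.

We answer this question for all methods that use polylogarithmically many box probabilities and quantiles per node (Definition 1). The table omits powers of $\log N$. Each optimal rate refers to the worst density in the class.

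| Setting | Earlier rate | Optimal rate |
|---|---|---|
| Deterministic, all densities | $N^{-1/s}$ (Lipschitz case) | $N^{-2/s}$ |
| Deterministic, equal weights, hat mixtures with $m^s\le N$ | $m^s/N$ | $m^{s-2}/N$ |
| Deterministic, equal weights, Hölder exponent $\beta\le1$ and constant $L\ge33$ | $N^{-\beta/(\beta+s)}$ | $N^{-(\beta+2)/(\beta+s)}$ |
| Randomized, all densities, integration error | $N^{-1/2-1/s}$ | $N^{-1/2-1/s}$ |
| Randomized, all densities, star discrepancy, $s\ge3$ | $N^{-1/2-1/(2s)}$ | $N^{-1/2-1/(2s)}$ |

The optimal deterministic rates hold both for the integration error and for the star discrepancy. The earlier rates in the second and third rows are those of [8], whose algorithm has positive weights and needs only density values. Our queries are stronger in general. For a hat mixture they can be answered from a table of cumulative sums of the coefficients.

In Section 3 we give the construction. The digits of each coordinate are obtained by rounding cumulative masses, so that errors cancel between cells. Only the faces of codimension two of a test box then contribute to its discrepancy.

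In Section 4 we prove the matching lower bounds. We also allow a preliminary stage of $M$ queries whose answers are shared by all nodes, as when an approximation or a transport map is fitted first. The optimal deterministic rate for general densities is then
$$\frac1N+\frac1{M+N^{2/s}}.$$
So such a stage does not improve the rate until $M$ exceeds $N^{2/s}$.

Section 5 contains the lower bounds for randomized methods without a shared stage. The closest earlier result is [21, Proposition 2], which shows that, for Lipschitz integrands, no other ordering of the particles improves the rate of stratified resampling. Our bounds cover every transformation and every randomization in the model, biased or not.

We do not optimize the logarithmic factors. The densities in the lower bounds depend on $N$ and vanish on part of the cube, so faster rates for particular densities are not excluded.

## 2 Background and setting

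Throughout, $s\ge2$, $N\ge2$ and $[s]=\{1,\dots,s\}$. Constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on $s$, and on $\beta$ and $L$ where these occur.

### 2.1 Integrands, densities and error criteria

For $f$ with continuous mixed derivatives of order at most one in each variable, put
$$\|f\|=\max_{S\subseteq[s]}\ \sup_x\Big|\frac{\partial^{|S|}f}{\partial x_S}(x)\Big|.$$
This is the norm of [8] with unit weights and exponent $\infty$. Define
$$e(\mathcal A,\mu)=\sup_{\|f\|\le1}|\mathcal A(f)-\mu(f)|,\qquad D(\mathcal A,\mu)=\sup_{z\in[0,1]^s}|\mathcal A(1_{[0,z]})-\mu([0,z])|.$$
The fundamental theorem of calculus, applied in each variable with anchor $1$, gives the Koksma–Hlawka inequality
$$e(\mathcal A,\mu)\le 2^sD(\mathcal A,\mu).\tag{1}$$
For the uniform density, every rule has $e(\mathcal A,\mu)\gtrsim1/N$, as a function of $x_1$ vanishing at all nodes shows. We call this the *trivial bound*.

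Let $\mathcal H_m$ be the class of densities that are non-negative combinations of tensor product hat functions on the grid $\{0,1/m,\dots,1\}^s$. For $\beta\in(0,1]$, let $\mathcal C^\beta_L$ be the class of densities with $|\pi(x)-\pi(y)|\le L\|x-y\|_\infty^\beta$.

### 2.2 Digital sequences

Fix a digital $(t,s)$-sequence over $\mathbb F_2$. Among its first $k$ points, the number in $[0,z]$ differs from $kz_1\cdots z_s$ by $O(\log^s(2k))$, uniformly in $z$ [9]. After coordinate-wise inversion, the same bound holds with respect to any product density.

### 2.3 Transformation methods

A *query* to $\mu$ returns one of the following.

- The mass $\mu(B)$ of an axis-parallel box $B$.
- For a box $B$, a coordinate $j$ and $a\in[0,\mu(B)]$, the smallest $y$ in the $j$th side of $B$ with $\mu(B\cap\{x_j\le y\})=a$.

**Definition 1.** A *transformation method* with $N$ nodes and $q$ queries per node consists of $N$ procedures. The $k$th procedure makes at most $q$ adaptive queries and returns $x_k\in[0,1]^s$ and $w_k\ge0$. Its computations are unrestricted.

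The method has *equal weights* if always $w_k=1/N$. It has *$M$ shared queries* if $M$ adaptive queries are made beforehand and their answers are given to all procedures. Unless stated otherwise, $M=0$. It is *randomized* if all procedures have access to a common random element whose law does not depend on $\mu$. In that case the procedures are assumed measurable.

This is an analogue of the local computation algorithms of [24]. Our lower bounds remain true if values of marginal densities and conditional quantiles are also allowed as queries (Remark 2). They therefore cover the Rosenblatt transformation and importance weights as well.

We assume $1\le q\le N$. We write $a\succeq b$ if $a\ge(q\log N)^{-C}b$ for all $N\ge N_0$, where $C$ and $N_0$ depend only on $s$, $\beta$ and $L$.

**Remark 1.** The sign of the weights matters. Smolyak's piecewise constant approximation [25] with $N$ terms has uniform error $O(N^{-1}(\log N)^{2s-2})\|f\|$. Integrating it against $\mu$ gives a rule with signed weights that needs one query per node.

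## 3 Quasi-Monte Carlo sampling by digit-wise rounding

Put $\nu=N\mu$ and fix an integer $n$ with $1\le n\le N$.

### 3.1 A partition into cells of integer mass

The cube is the only box of level $0$. Let $B$ be a box of level $j-1$ with integer mass $\nu(B)$, and put $\Phi(y)=\nu(B\cap\{x_j\le y\})$. For $0\le a\le n$ define $\gamma_a$ by one of the rules
$$\text{(A)}\quad\gamma_a=\lfloor a\,\nu(B)/n\rfloor,\qquad\qquad\text{(B)}\quad\gamma_a=\lfloor\Phi(a/n)\rfloor.$$
Cut $B$ in coordinate $j$ at the smallest solutions of $\Phi(y)=\gamma_a$, $0<a<n$. This gives $n$ children of level $j$, possibly degenerate, each with integer mass.

The boxes of level $s$ are the *cells* $Q_1,\dots,Q_{n^s}$, listed lexicographically. Put $N_c=\nu(Q_c)$ and $V_c=Q_1\cup\dots\cup Q_c$, with $V_0=\emptyset$. The set $V_c$ is a union of at most $s$ non-overlapping boxes. These boxes and $Q_c$ can be found with $O(1)$ queries.

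Under rule (A), $N_c\le\lceil N/n^s\rceil$. Under rule (B), the $a$th child has mass less than $1$ outside the slab $(a-1)/n\le x_j\le a/n$. Hence $Q_c$ has mass less than $s$ outside the grid cube $C_c$ of side $1/n$ with the same multi-index.

### 3.2 Rounding one coordinate

**Lemma 1.** For every $j\in[s]$, one can assign to each cell $Q_c$ a list of $N_c$ numbers in $[0,1]$ with the following properties.

1. If $V$ is a union of consecutive cells and $y\in[0,1]$, then the number of entries $\le y$ in their lists differs from $\nu(V\cap\{x_j\le y\})$ by at most $\Delta:=2\lceil\log_2N\rceil^2+2$.
2. The $r$th smallest entry of any list can be found with $O(\log^2N)$ queries.

*Proof.* Let $\ell=\lceil\log_2N\rceil$. Put $J_\emptyset=[0,1]$. For a binary word $\omega$ of length less than $\ell$, split $J_\omega$ into a left part $J_{\omega0}$ and a right part $J_{\omega1}$ of equal mass under the $j$th marginal of $\mu$. Let
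$$P_\omega(c)=\nu(V_c\cap\{x_j\in J_\omega\}),\qquad 0\le c\le n^s.$$
Both $P_{\omega0}$ and $P_{\omega1}=P_\omega-P_{\omega0}$ are non-decreasing in $c$. The piecewise linear function $\varphi_\omega$ through the points $(P_\omega(c),P_{\omega0}(c))$ is therefore well defined and has slopes in $[0,1]$. Extend it to $\mathbb R$ by constants.

Define integers recursively by
$$A_\emptyset(c)=\nu(V_c),\qquad A_{\omega0}(c)=\lfloor\varphi_\omega(A_\omega(c))\rfloor,\qquad A_{\omega1}(c)=A_\omega(c)-A_{\omega0}(c).$$
When $a$ increases by one, $\lfloor\varphi_\omega(a)\rfloor$ increases by zero or one. By induction, each $A_\omega$ is non-decreasing and $A_\omega(0)=0$.

Both $\varphi_\omega$ and $a\mapsto a-\varphi_\omega(a)$ are $1$-Lipschitz, and they map $P_\omega(c)$ to $P_{\omega0}(c)$ and $P_{\omega1}(c)$, respectively. So each step adds at most $1$ to the error, and
$$|A_\omega(c)-P_\omega(c)|\le\ell.$$

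For every word $\omega$ of length $\ell$, put $A_\omega(c)-A_\omega(c-1)$ copies of the right endpoint of $J_\omega$ in the list of $Q_c$. The list then has $N_c$ entries.

The finest intervals with right endpoint $\le y$ can be grouped into at most $\ell$ intervals $J_\omega$. Their union differs from $[0,y]$ by marginal $\nu$-mass at most $N2^{-\ell}\le1$. The error for $V_c$ is thus at most $\ell^2+1$. Subtracting two such estimates proves the first claim.

To find the $r$th entry, descend the binary tree, keeping $A_\omega(c-1)$ and $A_\omega(c)$. Each of the $\ell$ steps needs two values of $\varphi_\omega$. Each value is found by bisection in $c$ with $O(\log N)$ queries. ∎

The descent is the one used in wavelet trees [15], with the stored counts replaced by rounded masses. A different recursive rounding, of an entire matrix, appears in [22].

### 3.3 The algorithm and its discrepancy

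Suppose that for each cell $Q_c$ we can determine, with $O(1)$ queries, *reference points* $p_1,\dots,p_{N_c}\in[0,1]^s$ such that
$$\sup_z\big|\#\{i:p_i\in[0,z]\}-\nu(Q_c\cap[0,z])\big|\le\Delta_0.\tag{2}$$
In each coordinate $j$, replace the $r$th smallest of the numbers $p_{i,j}$ by the $r$th smallest entry of the list from Lemma 1, breaking ties by index. This is rank matching in the sense of Iman and Conover [19].

The resulting $N$ points, with equal weights, form our rule $\mathcal A$. A point need not lie in the cell that produced it. The cell of the $k$th point is found by bisection on $\nu(V_c)$, so each point needs $O(\log^2N)$ queries.

**Theorem 1.** There are deterministic equal-weight transformation methods with $O(\log^2N)$ queries per node such that:

(a) $D(\mathcal A,\mu)\lesssim N^{-2/s}\log^2N$ for every density;

(b) $D(\mathcal A,\mu)\lesssim m^{s-2}N^{-1}\log^sN$ for every density in $\mathcal H_m$, where $m\le N$;

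(c) $D(\mathcal A,\mu)\lesssim N^{-(\beta+2)/(\beta+s)}\log^sN$ for every density in $\mathcal C_L^\beta$.

By (1), the same bounds hold for $e(\mathcal A,\mu)$.

The proof rests on the following estimate.

**Proposition 1.** Under (2), $N\,D(\mathcal A,\mu)\lesssim n^{s-2}(\Delta_0+\log^2N)$.

*Proof.* Fix $z$. The *error* of a set of cells is the number of their points in $[0,z]$ minus the $\nu$-mass of their intersection with $[0,z]$.

First consider a single cell. In coordinate $j$, the indices with $p_{i,j}\le z_j$ form an initial segment of the rank order, and so do the indices whose new coordinate is $\le z_j$. The lengths of these segments differ by at most $\Delta_0+\Delta$. The error of the cell is therefore at most $\Delta_0+s(\Delta_0+\Delta)$ in absolute value.

Call a box *low* in coordinate $j$ if its $j$th side lies in $[0,z_j]$. Otherwise call it *high* if that side lies in $[z_j,1]$, and *cut* if it does not. In the coordinate of splitting, the children of a box consist of low ones, then at most one cut child, then high ones.

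Call a run of consecutive cells *simple* if there is a coordinate $j$ such that either all its cells are high in $j$, or all are low in every coordinate other than $j$. A simple run has absolute error at most $s\Delta$. In the first case this is immediate from Lemma 1. In the second case, for each $i\ne j$, at most $\Delta$ of its points violate $x_i\le z_i$, and Lemma 1 applies to the remaining condition $x_j\le z_j$.

It remains to partition the cells into $O(n^{s-2})$ *pieces*, each a simple run or a single cell. Take a box of level $s-2$. If it is high in one of the first $s-2$ coordinates, its cells form a simple run. Otherwise, let $d$ of these coordinates be cut.

- If $d=0$, its low children together form one simple run, and its high children another. Its cut child splits into two simple runs and at most one cell. This gives $O(1)$ pieces.
- If $d=1$, each low child splits into two simple runs and at most one cell. The high children form a simple run, and the cut child has $n$ cells. This gives $O(n)$ pieces.
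- If $d\ge2$, we use its $n^2$ cells as pieces.

At most $n^{s-2-d}$ boxes of level $s-2$ are cut in $d$ prescribed coordinates. Each case thus contributes $O(n^{s-2})$ pieces. ∎

*Proof of Theorem 1.* (a) Use rule (A) with $n=\lceil N^{1/s}\rceil$. Then $N_c\le1$, and (2) holds with $\Delta_0=1$ for any reference point.

(b) Use rule (B) with $n=m$. On the box $B=Q_c\cap C_c$ the density is non-negative and affine in each variable. So $\nu|_B$ is a sum of $2^s$ product measures $\nu_i$ with linear factors, one for each vertex of $B$. Their masses are determined by the masses of the $2^s$ boxes obtained by halving the sides of $B$.

For each $i$, take $\lfloor\nu_i(B)\rfloor$ transformed points of the digital sequence. Choose the remaining at most $2^s+s$ reference points arbitrarily. Then $\Delta_0\lesssim\log^sN$.

(c) Use rule (B) with $n=\lceil N^{1/(s+\beta)}\rceil$. On $B=Q_c\cap C_c$, the measure $\nu$ is within $NLn^{-\beta-s}\le L$, in total variation, of the uniform measure of the same mass. Take $\lfloor\nu(B)\rfloor$ points of the digital sequence scaled to $B$, and complete them arbitrarily. Again $\Delta_0\lesssim\log^sN$.

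In each case Proposition 1 gives the claim. ∎

## 4 Lower bounds for deterministic methods

**Theorem 2.** Let $\mathcal A$ be a deterministic transformation method with $N$ nodes and $q$ queries per node.

(a) If $\mathcal A$ has $M\ge0$ shared queries, then $e(\mathcal A,\mu)\succeq N^{-1}+(M+N^{2/s})^{-1}$ for some density.

(b) If $\mathcal A$ has equal weights and $m^s\le N$, then $e(\mathcal A,\mu)\succeq m^{s-2}/N$ for some density in $\mathcal H_m$.

(c) If $\mathcal A$ has equal weights and $L\ge33$, then $e(\mathcal A,\mu)\succeq N^{-(\beta+2)/(\beta+s)}$ for some density in $\mathcal C^\beta_L$.

By (1), the same bounds hold for $D(\mathcal A,\mu)$.

For polylogarithmic $q$ these bounds match Theorem 1 and, for large $M$, Proposition 3 in the appendix.

The idea is to lower the integral of a non-negative function in one of $T$ different ways, each of which is visible only to certain queries. If $T$ is much larger than $q$, then for one of these ways the nodes carrying most of the estimate notice nothing. The other nodes cannot compensate, because their contributions are non-negative. Related arguments for non-negative sums of local functions occur in query and communication complexity [14].

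### 4.1 A family of hat function mixtures

Fix $n,T\in\mathbb N$ and $\iota\in\{0,1\}$. Put $b=2T+2$, and let $\delta>0$ satisfy $nb\delta\le1$. We use $\iota=1$ in this section and $\iota=0$ in Section 5.

Divide $[0,nb\delta]$ into $n$ equal intervals, and each of these into $b$ *slots* of length $\delta$, numbered $0,\dots,b-1$. Slots are closed on the left and open on the right, except that the very last one is closed. The cube $[0,nb\delta]^s$ is divided into *blocks* $u\in U=\{0,\dots,n-1\}^s$. Each block is divided into *sites* $a\in\{0,\dots,b-1\}^s$, which are products of slots.

Within a given block, let $\langle a\rangle$ be the product probability measure whose $j$th factor has the hat density supported on the middle half of slot $a_j$. Let $e_j$ be the unit vectors and $e_S=\sum_{j\in S}e_j$. For each *type* $t\in[T]$ define
$$\tau_t=\sum_{S\subseteq[s]}(-1)^{|S|}\langle2te_S\rangle,$$
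$$\sigma_t=\langle0\rangle+\sum_{S\ne\emptyset}(-1)^{|S|}\langle2te_S-e_{\min S}\rangle+\iota\Big(\langle(b-1)e_1+(2t-1)e_s\rangle-\langle(b-1)e_1+2te_s\rangle\Big).$$

The measure $\tau_t$ is a tensor product of $s$ signed measures of mass zero. The difference $\sigma_t-\tau_t$ is a signed sum of *dipoles*, each of which moves unit mass from slot $2t$ to slot $2t-1$ in one coordinate. The signs of the dipoles in coordinate $j$ sum to $0$ for $j<s$, and to $\iota-1$ for $j=s$. Hence $\sigma_t$ has mass zero, and for $\iota=1$ all its one-dimensional marginals vanish.

Given parameters $\theta_t(u)$ and $\vartheta_t(u)$, let $\mu_\theta$ be the measure whose restriction to block $u$ is
$$\frac1{Zn^s}\Big[\langle0\rangle+\sum_{t=1}^T\big(|\sigma_t|-\langle0\rangle+\theta_t(u)\sigma_t\big)+\frac1{2^sT}\sum_{t=1}^T\big(|\tau_t|+\vartheta_t(u)\tau_t\big)\Big].$$
Here $|\cdot|$ denotes the total variation measure, and $Z=2+(2^s-1+2\iota)T$. We call the parameters *admissible* if
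$$|\theta_t(u)|\le1,\qquad\Big|\sum_t\theta_t(u)\Big|\le1,\qquad|\vartheta_t(u)|\le1$$
for all $t$ and $u$. Then $\mu_\theta$ is a probability measure and a mixture of tensor product hat densities.

Let $F(z)=\mu_\theta([0,z])$. It suffices to consider $z\in[0,nb\delta]^s$, and we write $u(z)$ for the block containing $z$. We say that $z$ *sees* type $t$ if one of its coordinates lies in a slot numbered $2t-1$ or $2t$. A point sees at most $s$ types.

**Lemma 2.** We have
$$F(z)=F_0(z)+\sum_{t,u}\Big(\lambda_{t,z}(u)\,\theta_t(u)+\lambda'_{t,z}(u)\,\frac{\vartheta_t(u)}{2^sT}\Big),$$
where $F_0,\lambda,\lambda'$ do not depend on $\theta,\vartheta$, and:

(i) $\lambda_{t,z}(u)$ depends on $u$ only through the signs of $u_j-u_j(z)$, $j\in[s]$;

(ii) $\lambda'_{t,z}(u)=0$ unless $u=u(z)$;

(iii) $\lambda_{t,z}=\lambda'_{t,z}$ if $z$ does not see $t$;

(iv) if $\iota=1$, then $\lambda_{t,z}(u)=0$ unless $u$ and $u(z)$ agree in at least two coordinates.

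*Proof.* Up to the factor $1/(Zn^s)$, the numbers $\lambda_{t,z}(u)$ and $\lambda'_{t,z}(u)$ are the masses of $[0,z]$ under $\sigma_t$ and $\tau_t$ in block $u$.

The mass of $[0,z]$ under $\langle a\rangle$ is a product over the coordinates. Its $j$th factor is $1$ if $u_j<u_j(z)$ and $0$ if $u_j>u_j(z)$, whatever $a_j$ is. This gives (i). Together with the product form of $\tau_t$ it gives (ii), and together with the vanishing marginals of $\sigma_t$ it gives (iv). If $z$ does not see $t$, every dipole of type $t$ gives mass zero to $[0,z]$. This proves (iii). ∎

**Remark 2.** On each site, $F$ is a multi-affine function of the $s$ known hat distribution functions. It is therefore determined there by its values at the $2^s$ vertices. By bisection over the slots, any query to $\mu_\theta$ can be answered from $O(\log(nb))$ values of $F$. The same is true for values of marginal densities, for conditional quantiles, and for mixtures of $\mu_\theta$ with a known measure.

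Below we always have $nb\le N^{O(1)}$. For large $N$ we may thus assume that the method only evaluates $F$, at most
$$p=q\lceil\log N\rceil^2\ \text{ times per node, and }\ M'=M\lceil\log N\rceil^2\ \text{ times in the shared stage.}$$
We say that a node *sees* $t$ if one of its evaluation points does.

We next define the test functions. Let $g:[0,1]\to[0,1]$ be smooth, equal to $1$ on the middle halves of the slots numbered $1,3,\dots,2T-1$, and equal to $0$ outside these slots. Define $g^*$ in the same way for the slots numbered $b-1$. Both can be chosen with derivative $O(1/\delta)$. Put
$$h(x)=\big(1-\iota g^*(x_1)\big)\Big(1-\sum_jg(x_j)\Big),\qquad v(x)=\sum_{i<j}g(x_i)g(x_j).$$

The multi-affine function $1-\sum_j g_j+\sum_{i<j}g_ig_j$ equals $(k-1)(k-2)/2\ge0$ at a vertex of $[0,1]^s$ with $k$ ones. Hence
$$v\ge0,\qquad h+v\ge0,\qquad\|h\|\lesssim\delta^{-1-\iota},\qquad\|v\|\lesssim\delta^{-2}.\tag{3}$$
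On the support of $\tau_t$ we have $h=1$ and $v=0$. On the rest of the support of $\sigma_t$ we have $h=v=0$. Therefore
$$\mu_\theta(v)=0,\qquad\mu_\theta(h)=\frac1Z\Big(2+\frac1{n^s}\sum_{t,u}\theta_t(u)\Big).\tag{4}$$

### 4.2 A perturbation that most nodes miss

Let $\iota=1$, $\vartheta=0$, $T=8sp$ and $nb\delta\le1/4$. Fix $\eta\in(0,1]$ and a probability measure $\mu_*$ with a density supported in $\{x_1\ge3/4\}$.

**Proposition 2.** Assume $n^2\ge4s^2M'$. Assume also that either $n^s\ge4Np$, or the weights are equal and $n^s\ge8\eta Np$. Then for some admissible $\theta$, the measure $\mu=(1-\eta)\mu_*+\eta\mu_\theta$ satisfies
$$e(\mathcal A,\mu)\gtrsim\eta\,\delta^2/T.$$

*Proof.* Let $\varepsilon$ be the supremum of $e(\mathcal A,\mu)$ over these measures. Choose a smooth $\chi\ge0$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,1]$. Put $f=\chi(x_1)(h+v)$. By (3), $f\ge0$ and $\|f\|\lesssim\delta^{-2}$.

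Run the method with $\theta=0$, where $\mu(f)=I:=2\eta/Z$. Call node $k$ *active* if $w_kf(x_k)>0$. Active nodes have first coordinate at most $1/2$.

For equal weights, test the rule on a fixed non-negative function of $x_1$ that equals $1$ on $[0,1/2]$ and $0$ on $[3/4,1]$. This shows that either $\varepsilon\gtrsim\eta$, and we are done, or at most $2\eta N$ nodes are active. Under either hypothesis we may therefore assume that the active nodes evaluate $F$ in at most $n^s/4$ blocks.

At most $s^2M'n^{s-2}\le n^s/4$ blocks agree in two coordinates with $u(z)$ for some shared evaluation point $z$. Call a block *free* if it belongs to neither of these two sets. At least half of the blocks are free.

Each node sees at most $sp=T/8$ types. So there is a type $t$ such that the nodes seeing $t$ contribute at most one eighth of $\mathcal A(f)$. Now set $\theta_t(u)=-1$ on the free blocks, and leave all other parameters equal to zero. By (4), the new integral of $f$ is at most $3I/4$.

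By Lemma 2(iv), the shared stage runs as before. By (ii) and (iii), so does every active node that did not see $t$. All other contributions are non-negative, so the new estimate is at least $7/8$ of the old one. Thus
$$\tfrac78\big(I-\varepsilon\|f\|\big)\le\tfrac34I+\varepsilon\|f\|.$$
This gives $\varepsilon\|f\|\ge I/15$, and the claim follows because $Z\lesssim T$. ∎

*Proof of Theorem 2.* (a) By the trivial bound, we may assume $M\le N$ and need only obtain the second term. Apply Proposition 2 with
$$\eta=1,\qquad n=\big\lceil\max\{(4Np)^{1/s},\,2s\sqrt{M'}\}\big\rceil,\qquad\delta=1/(4nb).$$
It gives $e(\mathcal A,\mu)\gtrsim n^{-2}T^{-3}\succeq(M+N^{2/s})^{-1}$.

(b) If $m<16b$, the trivial bound suffices. Otherwise take $\delta=4/m$, $n=\lfloor m/(16b)\rfloor$ and $\eta=n^s/(8Np)\le1$. Let $\mu_*$ be a single hat density centred on the face $x_1=1$. All the densities then belong to $\mathcal H_m$, and $\eta\delta^2/T\succeq m^{s-2}/N$.

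(c) Take $n=\lceil N^{1/(s+\beta)}\rceil$ and $\delta=1/(4nb)$. Let $\mu_*$ have density $32(x_1-3/4)_+$, whose Hölder constant is at most $32$. The density of $\mu_\theta$ is $O(b^s)$ and has Lipschitz constant $O(b^s/\delta)$, so its Hölder constant is $O(b^{s+1}n^\beta)$.

Put $\eta=c\,b^{-s-1}n^{-\beta}$ with a small constant $c\le1$. Then all the densities belong to $\mathcal C^\beta_{33}$. Moreover $8\eta Np\le n^s$, since $8p\le b$. Finally, $\eta\delta^2/T\succeq n^{-\beta-2}$. ∎

## 5 Lower bounds for randomized methods

For a randomized method, put
$$e^{\rm ran}(\mathcal A)=\sup_\mu\sup_{\|f\|\le1}\big(\mathbb E|\mathcal A(f)-\mu(f)|^2\big)^{1/2},\qquad D^{\rm ran}(\mathcal A)=\sup_\mu\big(\mathbb E\,D(\mathcal A,\mu)^2\big)^{1/2},$$
where $\mu$ ranges over all probability measures with a density.

**Theorem 3.** Every randomized transformation method with $N$ nodes, $q$ queries per node and no shared queries satisfies
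$$e^{\rm ran}(\mathcal A)\succeq N^{-1/2-1/s},\qquad D^{\rm ran}(\mathcal A)\succeq\min\big\{N^{-2/s},\,N^{-1/2-1/(2s)}\big\}.$$

The minimum is $N^{-1}$ for $s=2$, which Theorem 1 attains up to logarithms. For $s\ge3$ it is $N^{-1/2-1/(2s)}$. This rate and the rate for $e^{\rm ran}$ are attained, up to logarithms, by stratified sampling (Proposition 4).

We choose the target at random, with fluctuations on boxes of every shape. We then find a score function that is correlated with the integration error, as in the Bayesian Cramér–Rao inequality [13]. Finally we split this score into bounded local terms. This shows that the error responds to many local changes of the target, which forces its variance to be large.

### 5.1 A random target

Let $\iota=0$, and let $n$ be the smallest power of two with $n^s\ge2Np$. Put
$$K=(2\log_2n+1)^s,\qquad B=(2p+1)^s(4p+1)K,\qquad y=\log^2N,$$
$$T=\lceil(12spBy)^2K\rceil,\qquad\alpha=\frac1{y\sqrt{TK}},\qquad\delta=\frac1{nb}.$$
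The numbers $K,B,T,Z$ and $1/\alpha$ are at most $(q\log N)^{O(1)}$, and
$$3spB/T\le\alpha/4.\tag{5}$$

The Haar system on $\{0,\dots,n-1\}$ consists of the constant $1$ and, for each dyadic interval of length at least two, the function equal to $1$ on its left half and $-1$ on its right half. Let $\psi$ range over the $n^s$ tensor products of these functions. Write $R_\psi\subseteq U$ for the support of $\psi$, and put
$$\hat x(\psi)=\frac1{|R_\psi|}\sum_ux(u)\psi(u),\qquad x\in\mathbb R^U.$$
Each block lies in at most $K$ supports. An interval has at most two non-zero Haar coefficients on each level, so
$$\sum_\psi|\widehat{1_A}(\psi)|\le K\qquad\text{for every box }A\subseteq U.\tag{6}$$

Let $\xi_{t,\psi}$ and $W_t(u)$ be independent random variables with density $\frac12e^{-|x|}$, independent also of the randomness of the method. Put
$$X_t=\sum_\psi\xi_{t,\psi}\,\psi,\qquad\theta_t=\alpha X_t,\qquad\vartheta_t=W_t/y,\qquad\mathcal E(f)=\mathcal A(f)-\mu_\theta(f).$$
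From now on, $\mathbb E$ and the $L_2$ norm $\|\cdot\|_2$ refer to all of this randomness.

We may assume $w_k\le1$. Indeed, truncating the weights at $1$ changes $\mathcal A(f)$ by at most $\sup|f|\cdot|\mathcal A(1)-1|$, so it at most doubles either error. We also extend each procedure measurably to all sequences of answers, keeping the bound of $p$ evaluations and weights in $[0,1]$. Then $\mathcal E(f)$ is defined for inadmissible parameters too.

Our variables have moment generating function $(1-a^2)^{-1}\le e^{2a^2}$ for $|a|\le1/2$. So a signed sum of at most $TK$ of them exceeds $y\sqrt{TK}$ in absolute value with probability at most $2e^{2-y}$. The parameters are therefore inadmissible with probability $O(Tn^se^{-y})$.

For $\sup|f|=O(1)$, the fourth moment of $\mathcal E(f)$ is at most $N^{O(1)}$. By the Cauchy–Schwarz inequality, the inadmissible event contributes to $\|\mathcal E(f)\|_2$ an amount that decays faster than every power of $N$. We call such terms *negligible*.

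### 5.2 A score function correlated with the error

Fix a type $t$, and write $X,W,\xi_\psi$ for $X_t,W_t,\xi_{t,\psi}$. Whenever we vary these, the other types and the randomness of the method are held fixed. By Lemma 2(ii) and (iii), if $z$ does not see $t$, then $F(z)$ depends on $(X,W)$ only through $Y(u(z))$, where
$$Y=X+\kappa W,\qquad\kappa=(2^sTy\alpha)^{-1}.$$

The *truncated run* of a node is its run up to, but excluding, the first evaluation that sees $t$. Call a block *marked* if some truncated run evaluates $F$ in it. Let $\phi(u)=0$ for marked blocks and $\phi(u)=1$ otherwise. Then $\phi$ depends on $(X,W)$ only through $Y$, and $\sum_u\phi(u)\ge n^s/2$.

For marked $u$, take the first node whose truncated run reaches $u$. Let $\mathcal C(u)$ be the set of blocks it visits before first reaching $u$. For unmarked $u$, put $\mathcal C(u)=\emptyset$. Two properties follow from these definitions.

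- **(P1)** If $u$ is unmarked, changing $Y(u)$ changes no truncated run. In particular, $\phi(u)$ does not depend on $Y(u)$.
- **(P2)** We have $|\mathcal C(u)|\le p$, and a marked block $u$ stays marked when $Y$ is changed outside $\mathcal C(u)$.

The vector $X\in\mathbb R^U$ has density $\varrho(x)\propto\exp(-\sum_\psi|\hat x(\psi)|)$. Define
$$G_u=-\frac{\partial\log\varrho}{\partial x(u)}(X)=\sum_\psi\frac{\psi(u)}{|R_\psi|}\operatorname{sgn}\xi_\psi,\qquad G=\sum_u\phi(u)G_u=\sum_\psi\hat\phi(\psi)\operatorname{sgn}\xi_\psi.$$
By (6), $|\sum_{u\in A}G_u|\le K$ for every box $A$. In particular, $|G_u|\le K$.

Integration by parts on lines gives two facts. First, for $d\in\mathbb R^U$, the variable $\sum_ud(u)G_u$ has conditional mean zero given the line $X+\mathbb Rd$. Second, $X(u)G_u$ has conditional mean one given the other coordinates of $X$.

**Lemma 3.** Let $H$ be a bounded function of the randomness of the method and of the answers received by one node. Then $|\mathbb E[HG]|\le B\,\mathbb E|H|$.

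*Proof.* For each evaluation point $z$ of the node, cut the $j$th axis of $U$ immediately before and after $u_j(z)$, for all $j$. This gives a random partition $\mathcal P$ of $U$ into at most $(2p+1)^s$ boxes. For a fixed box $A$, put $H_A=H1_{\{A\in\mathcal P\}}$. Then $HG=\sum_AH_A\sum_{u\in A}\phi(u)G_u$, and
$$\sum_{u\in A}\phi(u)G_u=\Big(\frac1{|A|}\sum_{u\in A}\phi(u)\Big)\sum_{u'\in A}G_{u'}+\frac1{|A|}\sum_{u,u'\in A}\phi(u)(G_u-G_{u'}).\tag{7}$$
The first term is at most $K$ in absolute value.

Fix distinct $u,u'\in A$ and consider the line $X+\mathbb R(1_{\{u\}}-1_{\{u'\}})$. If $A\in\mathcal P$ at one point of this line, Lemma 2(i) shows that the node receives the same answers along the whole line. So $H_A$ is constant on the line.

Resample $X$ from its conditional law on the line, and let $\phi'$ be the new value of $\phi$. Conditional independence gives $\mathbb E[H_A\phi'(u)(G_u-G_{u'})]=0$. Using exchangeability and then (P2), we obtain
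$$\begin{aligned}
|\mathbb E[H_A\phi(u)(G_u-G_{u'})]|&\le2K\,\mathbb E\big[|H_A|\,|\phi(u)-\phi'(u)|\big]\\
&=4K\,\mathbb E\big[|H_A|1_{\{\phi(u)=0,\ \phi'(u)=1\}}\big]\\
&\le4K\,\mathbb E\big[|H_A|1_{\{u'\in\mathcal C(u)\}}\big].
\end{aligned}$$
The second term of (7) therefore contributes at most $4Kp\,\mathbb E|H_A|$. Now sum over $A$, using $\sum_A|H_A|\le(2p+1)^s|H|$. ∎

This use of (P2) follows the standard bound on the average sensitivity of a disjunction of short clauses; see [6].

**Lemma 4.** If $\|\mathcal E(h+2v)\|_2\le1/Z$, then there is a type $t$ for which $|\mathbb E[\mathcal E(h)G]|\ge\alpha/(4Z)$.

*Proof.* By (3), $|h|\le h+2v$. Since the weights are non-negative, (4) and the hypothesis give
$$\mathbb E\sum_kw_k|h(x_k)|\le\mathbb E\,\mathcal A(h+2v)\le3/Z.$$
Each node sees at most $sp$ types. We can therefore choose $t$ so that the variables $H_k=w_kh(x_k)1_{\{k\text{ sees }t\}}$ satisfy $\sum_k\mathbb E|H_k|\le3sp/(TZ)$.

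By (P1), the variable $\phi(u)w_kh(x_k)1_{\{k\text{ does not see }t\}}$ does not depend on $X(u)$. Its product with $G_u$ thus has mean zero. Lemma 3 and (5) now give
$$|\mathbb E[\mathcal A(h)G]|=\Big|\sum_k\mathbb E[H_kG]\Big|\le\frac{3spB}{TZ}\le\frac\alpha{4Z}.$$
On the other hand, (4), (P1) and integration by parts give
$$\mathbb E[\mu_\theta(h)G]=\frac\alpha{Zn^s}\sum_u\mathbb E\phi(u)\ge\frac\alpha{2Z}.$$
Subtracting proves the lemma. ∎

### 5.3 Splitting the score into local terms

Let $\mathcal B_\psi$ consist of the variable $\xi_\psi$ and the variables $W(u)$, $u\in R_\psi$. Write $\mathbb E_\psi$ for integration over these variables. Write $\mathcal E^\psi(f)$ for the error after they have been replaced by independent copies.

**Lemma 5.** With $\Lambda=1+3^sp/\kappa$, we have
$$|\mathbb E[\mathcal E(h)G]|\le\Lambda\sum_\psi\mathbb E|\mathcal E(h)-\mathcal E^\psi(h)|.$$

*Proof.* It suffices to write $G=\sum_\psi\Gamma_\psi$ with $|\Gamma_\psi|\le\Lambda$ and $\mathbb E_\psi\Gamma_\psi=0$, because then $\mathbb E[\mathcal E^\psi(h)\Gamma_\psi]=0$.

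Put $\zeta_u=\kappa^{-1}\operatorname{sgn}W(u)$. For a bounded function $\Psi$ of $Y$,
$$\mathbb E_\psi[\Psi\operatorname{sgn}\xi_\psi]=\mathbb E_\psi\Big[\Psi\sum_{u'}\psi(u')\zeta_{u'}\Big].\tag{8}$$
Indeed, both sides equal the derivative at $a=0$ of $\mathbb E_\psi\Psi(Y+a\psi)$. The left side arises by shifting $\xi_\psi$, and the right side by shifting $W$.

For a dyadic box $R\subseteq U$, let $\Pi_R(u,u')=1_R(u)1_R(u')/|R|$. Define
$$\Theta_R=\mathbb E_{W|_R}\sum_{u,u'}\Pi_R(u,u')\phi(u)\zeta_{u'},$$
where we integrate only over $W(u)$, $u\in R$. Changing the sign of $W(u')$ preserves its law. So (P2) gives, for $u'\in R$,
$$\big|\mathbb E_{W|_R}[\phi(u)\operatorname{sgn}W(u')]\big|\le\mathbb E_{W|_R}1_{\{u'\in\mathcal C(u)\}}.$$
Hence $|\Theta_R|\le p/\kappa$. By (P1), $\Theta_R=0$ when $R$ is a single block.

In one dimension, the Haar function of an interval $I$ with halves $I_0,I_1$ satisfies
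$$\psi(u)\psi(u')/|I|=(\Pi_{I_0}+\Pi_{I_1}-\Pi_I)(u,u').$$
For the constant function, the corresponding kernel is $\Pi_{\{0,\dots,n-1\}}$. Taking tensor products gives
$$\frac{\psi(u)\psi(u')}{|R_\psi|}=\sum_{R\subseteq R_\psi}c_{\psi,R}\,\Pi_R(u,u'),\qquad\sum_R|c_{\psi,R}|\le3^s.$$
The coefficients telescope in each coordinate, so $\sum_\psi c_{\psi,R}=0$ unless $R$ is a single block.

Now set
$$\Gamma_\psi=\hat\phi(\psi)\operatorname{sgn}\xi_\psi-\sum_Rc_{\psi,R}\Theta_R.$$
Then $\sum_\psi\Gamma_\psi=G$ and $|\Gamma_\psi|\le\Lambda$. Applying (8) with $\Psi=\hat\phi(\psi)$ gives $\mathbb E_\psi\Gamma_\psi=0$. ∎

**Lemma 6.** A node is unaffected by resampling $\mathcal B_\psi$ unless it evaluates $F$ in a block of $R_\psi$. Moreover, for every bounded measurable $f$,
$$\sum_\psi\mathbb E|\mathcal E(f)-\mathcal E^\psi(f)|^2\le2pK\,\|\mathcal E(f)\|_2^2.$$

*Proof.* Suppose $u(z)\notin R_\psi$. Then some side of $R_\psi$ misses $u_j(z)$. Along that side $\psi$ has sum zero, while $\lambda_{t,z}$ is constant by Lemma 2(i). So $F(z)$ does not depend on $\xi_\psi$. Together with Lemma 2(ii), this shows that $F(z)$ depends only on the variables *attached* to $u(z)$, namely $W(u(z))$ and the $\xi_\psi$ with $u(z)\in R_\psi$. The first claim follows.

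Split the contribution of each node according to the sequence of blocks it visits, and recall that $\mu_\theta(f)$ is affine in the parameters. This writes $\mathcal E(f)$ as a finite sum of square-integrable terms, each depending only on variables attached to at most $p$ blocks. Such a set of variables meets at most $pK$ of the sets $\mathcal B_\psi$.

Condition on the other types and on the randomness of the method, and take the orthogonal ANOVA decomposition [11] of $\mathcal E(f)$ in the variables $\xi_\psi,W(u)$. By the preceding paragraph, the variables of each non-zero component meet at most $pK$ sets $\mathcal B_\psi$. The conditional mean of $|\mathcal E(f)-\mathcal E^\psi(f)|^2$ is twice the sum of the squared norms of the components meeting $\mathcal B_\psi$. Sum over $\psi$ and take expectations. ∎

### 5.4 Proof of Theorem 3

Suppose first that $\|\mathcal E(h+2v)\|_2>1/Z$. By (3) and (1), both $e^{\rm ran}(\mathcal A)$ and $D^{\rm ran}(\mathcal A)$ are then $\gtrsim\delta^2/Z\succeq N^{-2/s}$. As $2/s\le1/2+1/s$, both claims follow.

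Otherwise, Lemmas 4 and 5 give a type $t$ for which
$$\Sigma:=\sum_\psi\mathbb E|\mathcal E(h)-\mathcal E^\psi(h)|\ge\frac\alpha{4Z\Lambda}\succeq1.\tag{9}$$

*Integration error.* There are $n^s$ functions $\psi$. By the Cauchy–Schwarz inequality and Lemma 6,
$$\Sigma\le(2pKn^s)^{1/2}\|\mathcal E(h)\|_2.$$
Up to a negligible term, $\|\mathcal E(h)\|_2\lesssim\delta^{-1}e^{\rm ran}(\mathcal A)$, by (3) with $\iota=0$. So (9) gives $e^{\rm ran}(\mathcal A)\succeq n^{-1-s/2}\succeq N^{-1/2-1/s}$.

*Discrepancy.* Write $h=\sum_{j,a}h_{j,a}$, where
$$h_{j,a}(x)=\big(1/s-g(x_j)\big)1_{\{u_j(x)=a\}},\qquad j\in[s],\quad0\le a<n.$$
Each $h_{j,a}$ is a function of one variable with variation $O(T)$. Hence $\|\mathcal E(h_{j,a})\|_2\lesssim TD^{\rm ran}(\mathcal A)$, up to a negligible term.

We count the triples $(\psi,j,a)$ with $\mathcal E(h_{j,a})\ne\mathcal E^\psi(h_{j,a})$. By Lemma 6, each node is affected by at most $pK$ functions $\psi$. An affected node changes $\mathcal A(h_{j,a})$ for at most $2s$ pairs $(j,a)$. The integral $\mu_\theta(h_{j,a})$ does not depend on $W$. It depends on $X$ only through $\sum_{u:u_j=a}X(u)$, which involves at most $K$ of the $\xi_\psi$.

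There are thus at most $2sNpK+snK\le3sNpK$ such triples. By the Cauchy–Schwarz inequality and Lemma 6,
$$\Sigma^2\le3sNpK\sum_{\psi,j,a}\mathbb E|\mathcal E(h_{j,a})-\mathcal E^\psi(h_{j,a})|^2\le6sNp^2K^2\sum_{j,a}\|\mathcal E(h_{j,a})\|_2^2.$$
The last sum has $sn$ terms. With (9), this gives $D^{\rm ran}(\mathcal A)\succeq(nN)^{-1/2}\succeq N^{-1/2-1/(2s)}$. ∎

## Appendix: Auxiliary results

The remaining upper bounds adapt known constructions to Definition 1.

**Proposition 3.** For $1\le M\le N$ there is a deterministic equal-weight method with $M$ shared queries, and no others, such that $D(\mathcal A,\mu)\lesssim M^{-1}\log^{2s}N$ for every density.

*Proof.* Query the marginal quantiles at the multiples of $2^{-\ell}$. Consider the products of intervals $J_\omega$ of depth at most $\ell$, defined in each coordinate as in Lemma 1. Call such a box *heavy* if its mass exceeds $2^{-\ell}$. There are at most $(\ell+1)^s2^\ell$ heavy boxes. Starting from the cube, query the at most $2s$ halves of every heavy box found.

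Every box of the family is then either queried or contained in a queried box of mass at most $2^{-\ell}$. An anchored box is, up to mass $s2^{-\ell}$, a union of at most $\ell^s$ boxes of the family. So any two measures consistent with the answers have distribution functions within $O(\ell^s2^{-\ell})$ of each other.

Take $\ell$ as large as $M$ queries allow; for bounded $M$ there is nothing to prove. Choose a consistent measure, and use $N$ points with discrepancy $O(N^{-1}(\log N)^{s-1/2})$ for it. Such points exist by [1, Theorem 1]. ∎

**Proposition 4.** There are randomized equal-weight methods with $O(\log N)$ queries per node that achieve, respectively,
$$e^{\rm ran}(\mathcal A)\lesssim N^{-1/2-1/s}\sqrt{\log N},\qquad D^{\rm ran}(\mathcal A)\lesssim N^{-1/2-1/(2s)}\sqrt{\log N}.$$

*Proof.* The first method is stratification along a space-filling order, as in [16, 21]. Let $\ell=\lceil\log_2N\rceil$. Order the dyadic cubes of side $2^{-\ell}$ so that each larger dyadic cube is a consecutive run. Let $x_k$ be the centre of the first cube at which the cumulative mass reaches an independent uniform number in $((k-1)/N,k/N)$.

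For $\|f\|\le1$ the bias is at most $s/N$. At most $2^{si}$ strata meet more than one cube of side $2^{-i}$. The variance is therefore at most
$$\frac{s^2}{N^2}\sum_{i<\ell}4^{-i}\min\{N,2^{s(i+1)}\}\lesssim\ell N^{-1-2/s}.$$

The second method is jittered sampling, as in [5]. Use the $N$ cells of unit $\nu$-mass from Theorem 1(a). Independently in each cell, and successively in each coordinate, cut the current box into $N$ parts of equal mass and keep one at random. Output the centre of the final box.

For fixed $z$, the final box is cut with probability at most $s/N$, so the number of points in $[0,z]$ has bias at most $s$. At most $sn^{s-1}$ cells, where $n=\lceil N^{1/s}\rceil$, contribute a non-constant indicator. Apply Hoeffding's inequality at the $(N+1)^s$ corners formed by the marginal quantiles at multiples of $1/N$, the last quantile being taken as $1$. The largest counting error at these corners has root mean square $O(\sqrt{n^{s-1}\log N})$. By monotonicity, passing to all $z$ adds at most $s$. ∎

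## References

[1] C. Aistleitner, D. Bilyk, and A. Nikolov, Tusnády's problem, the transference principle, and non-uniform QMC sampling. In: Monte Carlo and Quasi-Monte Carlo Methods, pp. 169–180, Springer, 2018.

[2] C. Aistleitner and J. Dick, Low-discrepancy point sets for non-uniform measures. Acta Arith. 163 (2014), 345–369.

[3] C. Aistleitner and J. Dick, Functions of bounded variation, signed measures, and a general Koksma–Hlawka inequality. Acta Arith. 167 (2015), 143–171.

[4] K. Basu and A.B. Owen, Transformations and Hardy–Krause variation. arXiv:1512.02713.

[5] J. Beck, Some upper bounds in the theory of irregularities of distribution. Acta Arith. 43 (1984), 115–130.

[6] R.B. Boppana, The average sensitivity of bounded-depth circuits. Inform. Process. Lett. 63 (1997), 257–261.

[7] M. Cambou, M. Hofert, and C. Lemieux, Quasi-random numbers for copula models. arXiv:1508.03483.

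[8] T. Cui, J. Dick, and F. Pillichshammer, Quasi-Monte Carlo methods for mixture distributions and approximated distributions via piecewise linear interpolation. arXiv:2304.14786.

[9] J. Dick and F. Pillichshammer, Digital Nets and Sequences. Cambridge University Press, 2010.

[10] J. Dick and F. Pillichshammer, Weighted integration over a hyperrectangle based on digital nets and sequences. J. Comput. Appl. Math. 393 (2021), 113509.

[11] B. Efron and C. Stein, The jackknife estimate of variance. Ann. Statist. 9 (1981), 586–596.

[12] M. Gerber, N. Chopin, and N. Whiteley, Negative association, ordering and convergence of resampling methods. arXiv:1707.01845.

[13] R.D. Gill and B.Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1 (1995), 59–79.

[14] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman, Rectangles are nonnegative juntas. SIAM J. Comput. 45 (2016), 1835–1869.

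[15] R. Grossi, A. Gupta, and J.S. Vitter, High-order entropy-compressed text indexes. In: Proc. SODA 2003, 841–850.

[16] Z. He and A.B. Owen, Extensible grids: uniform sampling on a space-filling curve. arXiv:1406.4549.

[17] E. Hlawka and R. Mück, Über eine Transformation von gleichverteilten Folgen II. Computing 9 (1972), 127–138.

[18] V.N.P. Ho, A.B. Owen, and Z. Pan, Quasi-Monte Carlo with one categorical variable. arXiv:2506.16582.

[19] R.L. Iman and W.J. Conover, A distribution-free approach to inducing rank correlation among input variables. Comm. Statist. Simulation Comput. 11 (1982), 311–334.

[20] I. Klebanov and T.J. Sullivan, Transporting higher-order quadrature rules: quasi-Monte Carlo points and sparse grids for mixture distributions. arXiv:2308.10081.

[21] Y. Li, W. Wang, K. Deng, and J.S. Liu, Stratification and optimal resampling for sequential Monte Carlo. arXiv:2004.01975.

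[22] B. Maga, The planar Gates of Hell problem via recursive matrix sparsification. arXiv:2612.02393.

[23] M. Rosenblatt, Remarks on a multivariate transformation. Ann. Math. Statist. 23 (1952), 470–472.

[24] R. Rubinfeld, G. Tamir, S. Vardi, and N. Xie, Fast local computation algorithms. In: Proc. Innovations in Computer Science 2011, 223–238.

[25] S.A. Smolyak, Quadrature and interpolation formulas for tensor products of certain classes of functions. Dokl. Akad. Nauk SSSR 148 (1963), 1042–1045.

[26] M. Ullrich, Discrepancy and numerical integration for the worst measure. arXiv:2611.37951.
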